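\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\Tl}{T_{\mathrm{loc}}}
\newcommand{\Tg}{T_{\mathrm{glob}}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title[Tree Packing and the Observation Horizon]{Tree Packing and the Observation Horizon for Generic Identification of Linear Dynamics from Partial Trajectories}
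\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown matrix $A\in\R^{n\times n}$ drives $m$ trajectories whose unknown initial states form a matrix $X_0$ of rank $r$. Each trajectory is recorded without noise at its own fixed set of coordinates for $t=0,\ldots,T$. We ask how large $T$ must be for a generic pair $(A,X_0)$ to be identifiable. The bipartite sampling graph must be connected and is otherwise arbitrary. For $r=\min\{n,m\}$ we find the answer to within one time step. Let $T_0$ be the least $T$ for which there are at least as many measurements as unknowns and the graph has $n$ spanning trees that use each edge at most $T+1$ times. Then the least horizon for generic local identifiability is $T_0$ or $T_0+1$, and both values occur. For $r<n$, a subspace version of the packing number determines this horizon up to an additive $O(r)$, and hence asymptotically when $r=o(\sqrt n)$. At every rank, one further step gives generic global identifiability. As a consequence, for $T\geq\max\{2,n/r\}$ the least number of sensors lies between $\max\{d/(T+1),\,n+m-1\}$ and $d/(T-1)+n+m-1$, where $d$ is the number of unknowns.
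\end{abstract}

\maketitle

\section{Introduction}

An experimenter who has few sensors can repeat an experiment with the sensors in other places, and can record each run for longer. The rate at which recording time replaces sensors is the subject of dynamical sampling \cite{ADK}, where the evolution operator is usually known. Gong \cite{Gong} recently formulated a version in which neither the operator nor the initial states are known. The data are
\begin{equation}\label{eq:model}
y_t^{(i)}=S_iA^tx_0^{(i)},\qquad i=1,\ldots,m,\quad t=0,\ldots,T.
\end{equation}
Here $A\in\R^{n\times n}$ is unstructured, the matrix $X_0=[x_0^{(1)},\ldots,x_0^{(m)}]$ has rank $r$, and $S_i$ selects a set $\Omega_i$ of coordinates.

Gong derived necessary counting conditions, solved the problem when $r$ basis trajectories are observed in full, and showed that one Jacobian of maximal rank certifies generic local identifiability. The question of which sampling configurations admit such a certificate was left open \cite[Section~3.3]{Gong}. Identifiability persists as $T$ grows, so the question asks for the least sufficient horizon of a given sampling pattern.

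There is a natural guess. Join coordinate $k$ to trajectory $i$ when $k\in\Omega_i$. Each of the $n$ eigenvalues of $A$ contributes a rank-one matrix to $A^tX_0$, and completing a rank-one matrix requires the entries on a spanning tree of this graph. Each edge supplies $T+1$ numbers. The graph should therefore contain $n$ spanning trees that use no edge more than $T+1$ times. The difficulty is to prove that such a count suffices, since the rank-one terms are superposed and their eigenvalues are unknown. In fact the count can fail, because block Hankel determinants impose relations on the data. We prove that for initial states of full rank all such failures are repaired by a single additional time step, whatever the graph.

\subsection{Main contributions}
All results concern noiseless data and generic pairs $(A,X_0)$. Sampling graphs are assumed connected, which is necessary for identifiability.
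\begin{enumerate}[leftmargin=2em]
\item For $r=\min\{n,m\}$, we determine the least horizon for local identifiability of every pattern to within one step (Theorem~\ref{thm:main}). The formula is a tree-packing number and can be evaluated in polynomial time.
\item For $r<n$, we introduce a rank-$r$ version of this number. It determines the horizon of every pattern up to an additive $r+2\log_2r+1$ (Theorem~\ref{thm:low}). When no trajectory carries more than $n/(4r)$ sensors, this yields an explicit formula with error $O(r)$ (Corollary~\ref{cor:sparse}).
\item At every rank, local identifiability at horizon $T$ implies global identifiability at horizon $T+1$ (Theorem~\ref{thm:global}).
\item For $T\geq\max\{2,n/r\}$, suitable patterns attain the parameter count of \cite{Gong} up to two time steps and $n+m-1$ sensors (Corollary~\ref{cor:design}). For $r<n$, random patterns attain it asymptotically if the expected degrees grow faster than $\log(n+m)$ and a coordinate is observed in $o(r)$ trajectories on average (Corollary~\ref{cor:random}).
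\end{enumerate}

\subsection{Related work}
\subsubsection{Identification from partial observations}
The closest work is \cite{Gong}, from which we take the model. Tang \cite{Tang} identified an unknown convolution operator from subsampled states. Partial realization theory \cite{Tether} determines how many Markov parameters identify a system when every input--output channel is recorded. This corresponds to the complete bipartite graph in Theorem~\ref{thm:modal}(a) below. Nonnenmacher, Turaga and Macke \cite{NTM} observed that time lags can substitute for spatial overlap when partial recordings are stitched together. Zhang, Cansever and Li \cite{ZCL} also vary the sensors between trajectories, but they drive the system by known inputs and use long records.

\subsubsection{Completion problems and secant varieties}
The data \eqref{eq:model} are fibers of a third-order tensor with a Vandermonde factor. S{\o}rensen and De Lathauwer \cite{SD} gave sufficient conditions for uniqueness of fiber-sampled tensor decompositions. Necessary connectivity conditions for matrix completion appear in \cite{KTT}, and a sufficient packing condition for multilinear completion problems in \cite{CMNT}. Our criterion resembles Tay's tree-packing theorem for body--bar frameworks \cite{Tay}. There the bars can be chosen independently, whereas here all edges at a vertex share its parameters.

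Geometrically, we study secant varieties of the product of a line with a coordinate projection of a Segre variety. Ballico \cite{Ballico} treats products with a line under a nondefectivity hypothesis on the other factor, which already fails for the variety of rank-one matrices. Blomenhofer and Casarotti \cite{BC}, building on {\AA}dlandsvik and Nenashev, show by a stationarity argument that parameter counts are approximately correct in irreducible representations. Massarenti and Mella \cite{MM} pass from local to global uniqueness at the cost of one summand, where we spend one time step.

Two ideas in our proofs are borrowed. Differentiating with respect to a general point is a standard device in algebraic geometry, as in \cite{EKL} and in the Grauert--M\"ulich theorem \cite{OSS}. Lemma~\ref{lem:conc} is a discrete form of the rank concentration and cone-closed basis arguments of polynomial identity testing \cite{ASS,FSS,FGS}.

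\subsection{Paper organization}
Section~\ref{sec:setting} defines the minimal horizons and the packing number. Section~\ref{sec:local} states the local results, and Section~\ref{sec:global} treats global identifiability and the number of sensors. Appendix~\ref{app:modal} contains the central argument. Appendices~\ref{app:local} and~\ref{app:global} complete the proofs.

\section{Problem Setting}\label{sec:setting}

\subsection{Observation map and minimal horizons}
Fix $1\leq r\leq\min\{n,m\}$ and write $[n]=\{1,\ldots,n\}$. Put
\[
\Omega=\{(k,i)\in[n]\times[m]:k\in\Omega_i\}.
\]
We call the elements of $\Omega$ \emph{sensors}, and write $P_\Omega(X)$ for the vector of entries of $X$ indexed by them. The observation map is
\[
\Psi_T(A,X)=\bigl(P_\Omega(A^tX)\bigr)_{t=0}^T .
\]
It is defined on the manifold of real pairs with $\rank X=r$, whose dimension is
\begin{equation}\label{eq:d}
d=n^2+r(n+m-r)=r(n+m)+(n-r)(n+r).
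\end{equation}
A pair is \emph{locally identifiable} if it is isolated in its fiber, and \emph{globally identifiable} if it is the only point of its fiber. A property is \emph{generic} if it holds outside a proper algebraic subset.

\begin{definition}
The horizons $\Tl$ and $\Tg$ are the least values of $T$ for which a generic pair is locally, respectively globally, identifiable.
\end{definition}

By the constant-rank theorem, $T\geq\Tl$ if and only if $D\Psi_T$ has generic rank $d$. This is exactly the existence of a rank certificate in the sense of \cite{Gong}. It implies the parameter count
\begin{equation}\label{eq:count}
(T+1)|\Omega|\geq d.
\end{equation}

\subsection{The sampling graph and its packing number}
Let $G$ be the bipartite graph with $n$ coordinate vertices, $m$ trajectory vertices and edge set $\Omega$.

Suppose that $G$ is disconnected. Let $D$ and $D'$ be the diagonal matrices of orders $n$ and $m$ with entry $\gamma\neq0$ at the vertices of one component and entry $1$ elsewhere. Then $(DAD^{-1},DX_0D'^{-1})$ gives the same data as $(A,X_0)$ at all times. If $X_0$ has no zero entry, these pairs are distinct for distinct $\gamma$. We therefore impose the following condition.

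\begin{assume}
The sampling graph $G$ is connected.
\end{assume}

For $F\subseteq\Omega$, let $\kappa(F)$ be the number of components that remain when the edges in $F$ are deleted. The \emph{strength} of $G$ is
\[
\str(G)=\min_{\kappa(F)\geq2}\frac{|F|}{\kappa(F)-1}.
\]
Equivalently, it is the largest number such that every partition of the vertices into $s$ parts is crossed by at least $(s-1)\str(G)$ edges. It can be computed in polynomial time \cite{Cunningham}. By the theorem of Nash-Williams and Tutte \cite{NW,Tutte}, $G$ has $N$ spanning trees, not necessarily distinct, that use each edge at most $\tau$ times if and only if $\tau\str(G)\geq N$.

With $\nu=n+m$ the number of vertices, define the \emph{packing number}
\[
\sigma=\sigma(G)=\min\bigl\{\str(G),\,|\Omega|/\nu\bigr\}.
\]
Since $1\leq\str(G)\leq|\Omega|/(\nu-1)$, it is close to the strength:
\begin{equation}\label{eq:sigma}
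(1-1/\nu)\str(G)\leq\sigma\leq\str(G).
\end{equation}

\section{Tree packing and generic local identifiability}\label{sec:local}

\subsection{Initial states of full rank}
When $r=\min\{n,m\}$, the initial states are unconstrained and $d=n(n+m)$. Set
\[
T_0=\ceil{n/\sigma}-1 .
\]
This is the least $T$ for which \eqref{eq:count} holds and $G$ has $n$ spanning trees that use each edge at most $T+1$ times.

\begin{theorem}\label{thm:main}
If $G$ is connected and $r=\min\{n,m\}$, then
\[
T_0\leq\Tl\leq T_0+1 .
\]
\end{theorem}

\begin{remark}\label{rem:sharp}
Both values occur. For the complete graph, $\sigma=nm/(n+m)$ by Lemma~\ref{lem:weighted}, and $\Tl=\ceil{n/m}=T_0$ by \cite[Section~4.2]{Gong}.

For the other value, let $n\geq3$ be odd and $m=r=2$. Observe the first trajectory in full and the second at coordinates $1$ and $2$. Then $\sigma=1$ and $T_0=n-1$, and at this horizon there are exactly $d$ measurements. Let $M_t$ be the observed $2\times2$ block of $A^tX_0$. The block Hankel matrix $(M_{a+b})_{0\leq a,b\leq(n-1)/2}$ has order $n+1$ and factors through $\R^n$, so its determinant vanishes. This determinant is a nonzero polynomial in the $M_t$, as one sees by setting $M_{(n-1)/2}=I$ and the other blocks to zero. Hence the Jacobian has rank less than $d$, and $\Tl=T_0+1$.
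\end{remark}

\subsection{Initial states of low rank}
Write $X_0=UV^\top$, and let $v_i^\top$ be the rows of $V$. Linear combinations of the sensors at coordinate $k$ give the $k$th entry of $A^tUv$ for every $v$ in
\[
W_k=\operatorname{span}\{v_i:(k,i)\in\Omega\}.
\]
The analogue of deleting edges is to shrink these subspaces. Below, $u^\perp=\{v:v^\top u=0\}$.

\begin{definition}\label{def:sigmar}
Take $V\in\C^{m\times r}$ with entries algebraically independent over $\mathbb Q$. For a family $\bZ=(Z_1,\ldots,Z_n)$ of complex subspaces $Z_k\subseteq W_k$, put
\begin{align*}
\beta(\bZ)&=\sum_k\dim(W_k/Z_k),\\
g(\bZ)&=\#\{k:Z_k=0\}+\Bigl(r-1-\dim\sum_k(Z_k\cap u^\perp)\Bigr)+\mathbf 1_{\bZ=0},
\end{align*}
where $u\in\C^r$ is generic for the given $\bZ$. The \emph{rank-$r$ packing number} is
\[
\sigma_r=\min\{\beta(\bZ)/g(\bZ):g(\bZ)>0\}.
\]
\end{definition}

Any two such matrices $V$ are related by a field automorphism of $\C$, so $\sigma_r$ depends only on $G$ and $r$. The number $\beta$ counts the measurements discarded at each time. The three terms of $g$ count the parameters of one mode that are then undetermined: entries of its eigenvector, its coefficients in the initial states, and its eigenvalue. The family $\bZ=0$ shows that $\sigma_r\leq nr/(n+r)<r$.

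\begin{theorem}\label{thm:low}
If $G$ is connected and $r<n$, then
\begin{equation}\label{eq:low}
\ceil{\frac n{\sigma_r}}-1\leq\Tl\leq\ceil{\frac{n-r}{\sigma_r}}+\ceil{\frac r\sigma}+2\lfloor\log_2r\rfloor
\leq\ceil{\frac n{\sigma_r}}+r+2\lfloor\log_2r\rfloor .
\end{equation}
Moreover, let $G'$ be obtained from $G$ by merging the trajectory vertices into $r$ nonempty classes and replacing parallel edges by single edges. Then
\begin{equation}\label{eq:merge}
\Tl\leq\ceil{\frac{n-r}{\sigma(G')}}+\ceil{\frac r{\sigma(G)}}+1 .
\end{equation}
\end{theorem}

For fixed $r$, the horizon of every pattern is thus determined up to a constant. Since $n/\sigma_r>n/r$, we also obtain $\Tl=(1+o(1))\,n/\sigma_r$, uniformly over connected patterns, whenever $r=o(\sqrt n)$. The leading term is explicit when each trajectory is sparsely observed.

\begin{corollary}\label{cor:sparse}
Suppose that $G$ is connected and $|\Omega_i|\leq n/(4r)$ for every $i$. Let $\delta$ be the smaller of $r$ and the minimum degree of a coordinate vertex. Then
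\[
\frac n\delta-1\leq\Tl\leq\frac n\delta+5r .
\]
\end{corollary}

\begin{remark}
The last bound in \eqref{eq:low} needs a term of order $r$. Let $G$ be a tree in which every coordinate has degree $r$, so that $m=n(r-1)+1$. Every $W_k$ equals $\C^r$, so $\sigma_r$ is the same as for $K_{n,r}$. Remark~\ref{rem:sharp} and the lower bound in \eqref{eq:low}, applied to $K_{n,r}$, give $n/\sigma_r<n/r+2$. For the tree, however, \eqref{eq:count} gives $\Tl>n/r+r-2$.

For ranks between $\sqrt n$ and $\min\{n,m\}$, we do not claim that the bounds in \eqref{eq:low} are close for every pattern. Corollaries~\ref{cor:design} and~\ref{cor:random} do cover these ranks.
\end{remark}

\subsection{The Jacobian in modal coordinates}
Both theorems follow from a statement about sums of exponentials. Fix a matrix $V\in\C^{m\times\rho}$ with full column rank and no zero row. For $c\in\C^n$ and $u\in\C^\rho$, let
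\[
\phi(c,u)=P_\Omega\bigl(c\,(Vu)^\top\bigr).
\]
A \emph{mode} is a triple $\theta_j=(\lambda_j,c_j,u_j)\in\C\times\C^n\times\C^\rho$. Given $N\geq1$ modes, put
\begin{equation}\label{eq:Y}
Y_t=\sum_{j=1}^N\lambda_j^t\,\phi(c_j,u_j).
\end{equation}
Each mode has $n+\rho$ parameters modulo the scaling $(c,u)\mapsto(\gamma c,\gamma^{-1}u)$. Let $\tau(N,V)$ be the least $\tau$ for which the Jacobian of $(Y_0,\ldots,Y_{\tau-1})$ with respect to the modes has generic rank $N(n+\rho)$.

\begin{theorem}\label{thm:modal}
Let $G$ be connected and $N\geq1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item We have $\ceil{N/\sigma}\leq\tau(N,I_m)\leq\ceil{N/\sigma}+1$.
\item If $V\in\C^{m\times r}$ has algebraically independent entries, then
\[
\ceil{N/\sigma_r}\leq\tau(N,V)\leq\ceil{N/\sigma_r}+2\lfloor\log_2r\rfloor .
\]
\end{enumerate}
\end{theorem}

Since $N$ is arbitrary, part (a) also applies to generic systems of order $N$ with $m$ inputs and $n$ outputs whose Markov parameters are known only on the channels in $\Omega$.

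The proof of (a) starts from a first-order perturbation that stays invisible for $\tau$ steps. Differentiating it with respect to the modes isolates its effect on the edges at any one vertex, at the cost of one step. An edge has two endpoints, so two steps isolate every edge that the perturbation affects. This produces enough independent perturbations to show that these edges violate the packing condition.

\section{Global identifiability and sensor requirements}\label{sec:global}

\subsection{From local to global identifiability}

\begin{theorem}\label{thm:global}
For every connected $G$ and every rank $r$,
\[
\Tl\leq\Tg\leq\Tl+1 .
\]
At horizon $\Tl+1$, a generic pair is determined by its data even among complex pairs $(A,X)$ with $\rank X\leq r$.
\end{theorem}

In particular, $T_0\leq\Tg\leq T_0+2$ in the setting of Theorem~\ref{thm:main}.

\subsection{Attaining the parameter count}
We first let the experimenter choose the pattern.

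\begin{corollary}\label{cor:design}
Let $1\leq r\leq\min\{n,m\}$ and $T\geq\max\{2,n/r\}$. Let $s_{\min}$ be the least value of $|\Omega|$ among patterns with $\Tg\leq T$. Then
\[
\max\Bigl\{\frac d{T+1},\,n+m-1\Bigr\}\leq s_{\min}<\frac d{T-1}+n+m-1 .
\]
\end{corollary}

The condition $T\geq n/r$ is necessary for every pattern \cite[Section~2.2]{Gong}. Fully observed basis trajectories use $nr$ sensors at every horizon. For $m\leq n$ and $T$ of order $n$, the corollary reduces the total to $O(n)$. Random patterns also attain the parameter count in a sparse regime.

\begin{corollary}\label{cor:random}
Let $r<n$, and include each pair $(k,i)$ in $\Omega$ independently with probability $p$. Consider a sequence of parameters along which
\[
\frac{p\min\{n,m\}}{\log(n+m)}\to\infty,\qquad\frac{pm}r\to0 .
\]
Then, with probability tending to one, both $\Tl$ and $\Tg$ equal $(1+o(1))\,d/|\Omega|$.
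\end{corollary}

\appendix

\section{Proof of the modal rank theorem}\label{app:modal}

\subsection{The tangent space of one mode}
The map $\phi$ takes values in $E=\bigoplus_kE_k\subseteq\C^\Omega$, where
\[
E_k=\bigl\{(v_i^\top w)_{i:(k,i)\in\Omega}:w\in\C^\rho\bigr\}.
\]
At a generic point $(c,u)$, its differential is
\begin{equation}\label{eq:dphi}
D\phi[x,w]_{ki}=v_i^\top(x_ku+c_kw)=\phi_{ki}\Bigl(\frac{x_k}{c_k}+\frac{v_i^\top w}{v_i^\top u}\Bigr).
\end{equation}
In this subsection, $c_k$ and $x_k$ denote entries of $c$ and $x$. Since $G$ is connected and $V$ has full column rank, the kernel of $D\phi$ is spanned by $(c,-u)$. Thus its image $L$ has dimension $n+\rho-1$. It contains $\phi=D\phi[c,0]$.

For a subspace $H\subseteq E$, put
\begin{equation}\label{eq:g}
g(H)=\dim(L\cap H)+\mathbf 1_{\phi\in H},
\end{equation}
where $(c,u)$ is generic for the given $H$. We compute this number in two cases.

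Let $V=I_m$, so that $E=\C^\Omega$, and let $H=\C^F$ with $F\subseteq\Omega$. By \eqref{eq:dphi}, $D\phi[x,w]$ lies in $H$ exactly when the vertex labels $x_k/c_k$ and $-w_i/u_i$ are constant on each component of $G-F$. Hence $g(\C^F)=\kappa(F)-1+\mathbf 1_{F=\Omega}$, and
\begin{equation}\label{eq:ga}
\frac1\sigma=\max_{F\neq\emptyset}\frac{g(\C^F)}{|F|}.
\end{equation}

Next let $V$ be as in Definition~\ref{def:sigmar}. The space $E_k$ is dual to $W_k$, so each subspace $H_k\subseteq E_k$ is the annihilator of a unique $Z_k\subseteq W_k$. For $H=\bigoplus_kH_k$ we have $\dim H=\beta(\bZ)$. The vector $D\phi[x,w]$ lies in $H$ exactly when $x_ku+c_kw$ annihilates $Z_k$ for every $k$. If $Z_k=0$, this leaves $x_k$ free. Otherwise it requires $w$ to annihilate $Z_k\cap u^\perp$, and then it determines $x_k$. Also, $\phi\in H$ exactly when $\bZ=0$. Subtracting the kernel of $D\phi$ gives $g(H)=g(\bZ)$, so
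\begin{equation}\label{eq:gb}
\frac1{\sigma_r}=\max_{0\neq H=\bigoplus H_k}\frac{g(H)}{\dim H}.
\end{equation}

\subsection{Perturbations as rational functions}
From now on the entries of the modes $\theta_j=(\lambda_j,c_j,u_j)$ are indeterminates. Let $K_0$ be the field they generate over $\C$. Put $\theta_j^{(0)}=\theta_j$, and let $K$ be obtained from $K_0$ by adjoining independent copies $\theta_j^{(a)}$ for all $a\geq1$. The copies are needed only for part (b). Write $H_K=H\otimes_\C K$ and $\phi_j=\phi(c_j,u_j)$. Let $L_j\subseteq E_K$ be the $K$-span of the first partial derivatives of $\phi_j$.

The generating function of \eqref{eq:Y} is $\sum_{t\geq0}Y_tz^{-t-1}=\sum_j\phi_j/(z-\lambda_j)$. Its first-order variations are the functions
\begin{equation}\label{eq:f}
f(z)=\sum_{j=1}^N\Bigl(\frac{y_j}{z-\lambda_j}+\frac{\alpha_j\phi_j}{(z-\lambda_j)^2}\Bigr),
\qquad y_j\in L_j,\quad\alpha_j\in K .
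\end{equation}
For $t\geq0$, let $\Ncal_t$ be the $K$-space of those $f$ that are $O(z^{-t-1})$ at infinity. These are the variations that do not change $Y_0,\ldots,Y_{t-1}$. We have $\dim\Ncal_0=N(n+\rho)$, and the Jacobian of $(Y_0,\ldots,Y_{\tau-1})$ has generic rank $\dim\Ncal_0-\dim\Ncal_\tau$. Therefore
\[
\tau(N,V)=\min\{\tau:\Ncal_\tau=0\}.
\]

Call a function in $E\otimes K(z)$ \emph{admissible at $\lambda_j$} if its principal part there, possibly zero, has the form of the $j$th summand in \eqref{eq:f}. A function lies in $\Ncal_t$ exactly when it is $O(z^{-t-1})$, has no poles other than the $\lambda_j$, and is admissible at each of them. Because $\phi_j\in L_j$, multiplication by a polynomial in $K[z]$ preserves admissibility.

For a complex subspace $H\subseteq E$, define
\[
\Ncal_t(H)=\Ncal_t\cap\bigl(H\otimes K(z)\bigr),\qquad
R_t(H)=\{f(0):f\in\Ncal_t(H)\}\subseteq H_K .
\]
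Both are $K$-vector spaces that decrease with $t$. Uniqueness of partial fractions gives $\dim\Ncal_0(H)=Ng(H)$.

\begin{lemma}\label{lem:count}
Let $H\subseteq E$ be a complex subspace.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $\Ncal_\tau=0$, then $Ng(H)\leq\tau\dim H$.
\item If $R_t(H)=H_K$ and $\Ncal_{t+1}(H)\neq0$, then $Ng(H)>(t+1)\dim H$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the first $\tau$ coefficients at infinity embed $\Ncal_0(H)$ in $H_K^\tau$.

In (ii), let $0\leq s\leq t$. Evaluation at $0$ maps $\Ncal_s(H)$ onto $H_K$, and its kernel contains $z\,\Ncal_{s+1}(H)$. Thus $\dim\Ncal_s(H)\geq\dim H+\dim\Ncal_{s+1}(H)$. Summing over $s$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:translate}
If $H\subseteq E$ is a complex subspace with $R_\tau(E)\subseteq H_K$, then $\Ncal_\tau=\Ncal_\tau(H)$.
\end{lemma}

\begin{proof}
Let $f\in\Ncal_\tau$ and $\zeta\in\C$. Let $\iota$ be the automorphism of $K(z)$ that adds $\zeta$ to $z$ and to each $\lambda_j$, and fixes the other indeterminates. It fixes $z-\lambda_j$ and $\phi_j$. It also preserves $L_j$, $H_K$ and the order at infinity. Hence $\iota f\in\Ncal_\tau$, and \eqref{eq:f} gives
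\[
\iota\bigl(f(\zeta)\bigr)=(\iota f)(0)\in H_K .
\]
So $f(\zeta)\in H_K$ for every $\zeta\in\C$. A linear form that vanishes on $H$ therefore sends $f$ to a rational function with infinitely many zeros, which must be zero.
\end{proof}

The next lemma is the main step. For a vertex of $G$, its \emph{star projection} on $\C^\Omega$ keeps the entries on the edges at that vertex and sets the others to zero.

\begin{lemma}\label{lem:star}
Let $\pi$ be the star projection of a coordinate vertex or, if $V=I_m$, of any vertex. If $\pi H\subseteq H$ and $t\geq1$, then
\[
\pi R_t(H)\subseteq R_{t-1}(H).
\]
\end{lemma}

\begin{proof}
Let $\xi_j$ be the entry of $c_j$ or $u_j$ indexed by the vertex. Consider the derivations $D_j=\xi_j\,\partial/\partial\xi_j$ and $D=\sum_jD_j$ of $K(z)$, acting entrywise on vectors. They annihilate $z$ and every $\lambda_l$. They preserve $H\otimes K(z)$ and the condition $O(z^{-t-1})$. Fix $f\in\Ncal_t(H)$, written as in \eqref{eq:f}.

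The entries of $\phi_j$ on the star are homogeneous of degree one in $\xi_j$, and the other entries do not involve $\xi_j$. Hence $(D-\pi)\phi_j=0$. Differentiating this identity shows that each first partial derivative $\psi$ of $\phi_j$ satisfies $(D-\pi)\psi\in\{0,-\psi\}$. By the Leibniz rule, $D-\pi$ preserves $L_j$ and $K\phi_j$. Thus
\[
h:=(D-\pi)f\in\Ncal_t(H).
\]

Now put $h_j=(z-\lambda_j)D_jf$. For $l\neq j$, the derivation $D_j$ annihilates $\phi_l$ and its partial derivatives. So $D_jf$, and hence $h_j$, is admissible at $\lambda_l$. At $\lambda_j$, the function $h_j$ has at most a simple pole, with residue
\[
D_j(\alpha_j\phi_j)=(D_j\alpha_j)\phi_j+\alpha_jD_j\phi_j\in L_j .
\]
Since $h_j=O(z^{-t})$ and $t\geq1$, we conclude that $h_j\in\Ncal_{t-1}(H)$. Finally,
\[
\pi f(0)=(Df)(0)-h(0)=-\sum_j\lambda_j^{-1}h_j(0)-h(0)\in R_{t-1}(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modal}(a)]
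The lower bound follows from Lemma~\ref{lem:count}(i) and \eqref{eq:ga}.

Let $\tau=\ceil{N/\sigma}+1\geq2$, and suppose that $\Ncal_\tau\neq0$. Let $F$ be the set of edges on which some vector of $R_\tau(E)$ is nonzero, and put $H=\C^F$. Lemma~\ref{lem:translate} gives $\Ncal_\tau(H)=\Ncal_\tau\neq0$. In particular, $F\neq\emptyset$ and $R_\tau(H)=R_\tau(E)$.

Given $(k,i)\in F$, take a vector of $R_\tau(H)$ that is nonzero on this edge. Apply the star projection of $k$ and then that of $i$. The result is a nonzero multiple of the unit vector of the edge $(k,i)$, and by Lemma~\ref{lem:star} it lies in $R_{\tau-2}(H)$. Hence $R_{\tau-2}(H)=H_K$. Lemma~\ref{lem:count}(ii) now gives
\[
Ng(H)>(\tau-1)|F|\geq N|F|/\sigma,
\]
which contradicts \eqref{eq:ga}.
\end{proof}

\subsection{Replacing a few modes}
For general $V$, Lemma~\ref{lem:star} does not apply to trajectory vertices. We fill out the spaces $H_k$ by another method. For $\ba\in\mathbb Z_{\geq0}^N$ and an object $x$ with coefficients in $K_0$, let $x^\ba$ be the result of replacing each $\theta_j$ by $\theta_j^{(a_j)}$. If $x$ is a vector over $K_0$, let $\langle x\rangle$ be the complex span of its values as a rational function of the modes.

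\begin{lemma}\label{lem:conc}
If $\dim\langle x\rangle\leq r$, then $\langle x\rangle_K$ is spanned over $K$ by the vectors $x^\ba$ for which $\ba$ has at most $\log_2r$ nonzero entries.
\end{lemma}

\begin{proof}
Every $x^\ba$ lies in $\langle x\rangle_K$. The vectors $x^{(a,\ldots,a)}$ with $0\leq a<\dim\langle x\rangle$ involve disjoint sets of indeterminates, so they can be specialized to a basis of $\langle x\rangle$. Hence the $x^\ba$ span $\langle x\rangle_K$.

Order the indices $\ba$ first by their sum and then lexicographically. Call $\ba$ \emph{standard} if $x^\ba$ is not in the $K$-span of its predecessors. The standard indices give a basis, so there are at most $r$ of them.

For fixed $j$, consider the field embedding $K\to K$ that sends $\theta_j^{(a)}$ to $\theta_j^{(a+1)}$ for all $a$ and fixes the other indeterminates. It sends each $x^\ba$ to $x^{\ba+e_j}$, and adding $e_j$ preserves the order. So if $\ba$ is not standard, neither is $\ba+e_j$. Thus every index that is entrywise at most a standard index is standard. If a standard index has $s$ nonzero entries, it follows that $2^s\leq r$.
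\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modal}(b)]
The lower bound follows from Lemma~\ref{lem:count}(i) and \eqref{eq:gb}.

Put $\ell=\lfloor\log_2r\rfloor$ and $\tau=\ceil{N/\sigma_r}+2\ell$, and suppose that $\Ncal_\tau\neq0$. This space is defined by linear conditions over $K_0$, so it has a basis $\mathcal B$ with coefficients in $K_0$. Let $\pi_k$ be the star projection of coordinate $k$, and set
\[
H_k=\sum_{f\in\mathcal B}\langle\pi_kf(0)\rangle\subseteq E_k,\qquad H=\bigoplus_kH_k .
\]
By Lemma~\ref{lem:translate}, $\Ncal_\tau(H)=\Ncal_\tau\neq0$.

Let $f\in\mathcal B$, and let $\ba$ have at most $\ell$ nonzero entries. The function $f^\ba$ lies in $H\otimes K(z)$ and is $O(z^{-\tau-1})$. If $a_j=0$, it is admissible at $\lambda_j$, because the substitution fixes $\theta_j$. If $a_j>0$, the pole at $\lambda_j$ has moved to $\lambda_j^{(a_j)}$ and has order at most two. Therefore
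\[
f^\ba(z)\prod_{j:a_j>0}\bigl(z-\lambda_j^{(a_j)}\bigr)^2\in\Ncal_{\tau-2\ell}(H).
\]
Evaluating at $0$ gives $f^\ba(0)\in R_{\tau-2\ell}(H)$, and Lemma~\ref{lem:star} gives
\[
(\pi_kf(0))^\ba\in R_{\tau-2\ell-1}(H)\qquad(k\in[n]).
\]
Since $\dim E_k\leq r$, Lemma~\ref{lem:conc} shows that these vectors span $H_K$ as $f$, $k$ and $\ba$ vary. By Lemma~\ref{lem:count}(ii),
\[
Ng(H)>(\tau-2\ell)\dim H\geq N\dim H/\sigma_r,
\]
which contradicts \eqref{eq:gb}.
\end{proof}

\section{Proofs of the local results}\label{app:local}

Let $\Pcal$ be the variety of complex pairs $(A,X)$ with $\rank X\leq r$. It is irreducible of dimension $d$, and the real pairs of rank $r$ are Zariski dense in it. Generic ranks may therefore be computed over $\C$.

Take $N=n$ modes for which $C=[c_1,\ldots,c_n]$ is invertible, and set
\begin{equation}\label{eq:param}
A=C\operatorname{diag}(\lambda_1,\ldots,\lambda_n)C^{-1},\qquad X=\sum_jc_j(Vu_j)^\top .
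\end{equation}
Then $\Psi_T(A,X)=(Y_0,\ldots,Y_T)$. For fixed $V$, the map \eqref{eq:param} is dominant onto the linear space $\Pcal_V$ of all pairs $(A,UV^\top)$, which has dimension $n(n+\rho)$. When $V$ also varies in $\C^{m\times r}$, the map is dominant onto $\Pcal$. Dominant maps are generically submersive, so precomposing with them does not change generic ranks.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\Pcal=\Pcal_{I_m}$, so $\Tl+1=\tau(n,I_m)$. Apply Theorem~\ref{thm:modal}(a).
\end{proof}

At low rank, we use $r$ modes to determine $V$ and treat $V$ as known for the others. The next lemma shows that the two costs add.

\begin{lemma}\label{lem:split}
Let $r<n$, and let $V_0\in\C^{m\times r}$ have full column rank and no zero row. Then
\[
\Tl+1\leq\tau(r,I_m)+\tau(n-r,V_0).
\]
\end{lemma}

\begin{proof}
Call the two summands $\tau_1$ and $\tau_2$, and regard $V\in\C^{m\times r}$ as a variable. Write $Y_t=Y_t'+Y_t''$, where $Y_t'$ contains the first $r$ modes. Consider the map
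\begin{equation}\label{eq:limit}
(Y'_0,\ldots,Y'_{\tau_1-1};\ Y''_0,\ldots,Y''_{\tau_2-1}).
\end{equation}
The vectors $Vu_1,\ldots,Vu_r$ range over all $r$-tuples in $\C^m$. Hence the first block has generic rank $r(n+m)$ in the variables $(\theta_1,\ldots,\theta_r,V)$, and it involves no other variables. The second block has generic rank $(n-r)(n+r)$ in $(\theta_{r+1},\ldots,\theta_n)$ when $V=V_0$, and therefore also for generic $V$. The Jacobian of \eqref{eq:limit} is block triangular, so by \eqref{eq:d} its generic rank is at least $d$.

It remains to obtain \eqref{eq:limit} as a limit of the observation map. Work on the open set where all $\lambda_j\neq0$, so that $Y_s''$ is also defined for $s<0$. Substitute
\[
\lambda_j\mapsto\varepsilon^2\lambda_j\quad(j\leq r),\qquad
c_j\mapsto\varepsilon^{2\tau_1-1}\lambda_j^{-\tau_1}c_j\quad(j>r).
\]
This turns $Y_t$ into $\varepsilon^{2t}Y_t'+\varepsilon^{2\tau_1-1}Y''_{t-\tau_1}$. Divide it by $\varepsilon^{\min\{2t,\,2\tau_1-1\}}$ for $0\leq t<\tau_1+\tau_2$. The resulting map is polynomial in $\varepsilon$ and equals \eqref{eq:limit} at $\varepsilon=0$. A nonzero $d\times d$ minor of its Jacobian stays nonzero for small $\varepsilon\neq0$. For such $\varepsilon$, the substitution and the division are invertible. Hence $(Y_0,\ldots,Y_{\tau_1+\tau_2-1})$ has generic rank at least $d$.
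\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $T\geq\Tl$. Some $d\times d$ minor of the Jacobian of $(A,U,V)\mapsto\Psi_T(A,UV^\top)$ is then a nonzero polynomial with rational coefficients. It remains nonzero when $V$ is fixed with algebraically independent entries. For such $V$, the differential $D\Psi_T$ is injective at a generic point of $\Pcal_V$, and so is its restriction to $\Pcal_V$. Thus $T+1\geq\tau(n,V)\geq\ceil{n/\sigma_r}$.

The second inequality in \eqref{eq:low} follows from Lemma~\ref{lem:split} with $V_0=V$ and both parts of Theorem~\ref{thm:modal}. The third holds because $r/\sigma_r>1$ and, by \eqref{eq:sigma}, $r/\sigma\leq r+1$.

For \eqref{eq:merge}, let the $i$th row of $V_0$ be the unit vector of the class containing $i$. The map \eqref{eq:Y} for $(G,V_0)$ is then the map for $(G',I_r)$ with some entries repeated. The graph $G'$ is connected. Apply Lemma~\ref{lem:split}, and Theorem~\ref{thm:modal}(a) to both $G$ and $G'$.
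\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
The hypotheses imply $r<n$. Since $2\log_2r+1\leq2r$, it suffices by \eqref{eq:low} to prove
\[
n/\delta\leq n/\sigma_r\leq n/\delta+2r .
\]
Note that $\delta=\min_k\dim W_k$. Setting $Z_k=0$ at a minimizing $k$, and $Z_l=W_l$ for $l\neq k$, gives the first inequality.

If $\delta=1$, then \eqref{eq:g} gives $g(\bZ)\leq\beta(\bZ)+\mathbf 1_{\bZ=0}$. Since $\beta(0)\geq n$, we get $n/\sigma_r\leq n+1$.

Suppose that $\delta\geq2$, and fix $\bZ$. The first term of $g(\bZ)$ is at most $\beta(\bZ)/\delta$, and the other two sum to at most $r$. It is enough to show that those two vanish when $\beta(\bZ)<n/2$.

In that case $Z_k=W_k$ for more than $n/2$ coordinates, so $\bZ\neq0$. Choose one of these coordinates and two of its neighbors $i,i'$. Then discard all coordinates adjacent to $i$ or $i'$, of which there are at most $n/(2r)$. This step can be carried out $r-1$ times, and it produces disjoint pairs $\{i,i'\}$. Each pair gives a vector
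\[
(v_{i'}^\top u)v_i-(v_i^\top u)v_{i'}\in Z_k\cap u^\perp .
\]
These $r-1$ vectors are independent for the special choice in which $u=e_r$ and the $a$th pair is $(v_i,v_{i'})=(e_a,e_r)$. They are therefore independent when $V$ has algebraically independent entries and $u$ is generic. Thus $\sum_k(Z_k\cap u^\perp)$ has dimension $r-1$, as required.
\end{proof}

\section{Proofs of the global results}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Only the upper bound needs proof. Let $T=\Tl$, which is finite by Theorems~\ref{thm:main} and~\ref{thm:low}. For $s\geq0$, put
\[
\Zcal_s=\{(\omega,\omega')\in\Pcal^2:\Psi_s(\omega)=\Psi_s(\omega')\}.
\]
Call an irreducible closed subset of $\Pcal^2$ \emph{dominant} if its first projection is dense in $\Pcal$. The image of $\Psi_T$ has dimension $d$, so the whole fiber of $\Psi_T$ through a generic point of $\Pcal$ is finite. Consequently every dominant subset of $\Zcal_T$ has dimension exactly $d$.

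For $\mu\in\C$, define $Q_\mu(A,X)=(A,X+\mu AX)$. This map preserves $\Pcal$, and we let it act on both factors of $\Pcal^2$. It replaces the observation at time $t$ by
\begin{equation}\label{eq:shift}
P_\Omega(A^tX)+\mu P_\Omega(A^{t+1}X).
\end{equation}
In particular, $Q_\mu(\Zcal_{T+1})\subseteq\Zcal_T$.

Let $\Gamma$ be a dominant component of $\Zcal_{T+1}$. The closure of $\bigcup_\mu Q_\mu(\Gamma)$ is irreducible, lies in $\Zcal_T$, and contains $Q_0(\Gamma)=\Gamma$. Both this closure and $\Gamma$ have dimension $d$, so they coincide. Hence $Q_1(\Gamma)\subseteq\Gamma$. If $\Gamma\subseteq\Zcal_s$, then \eqref{eq:shift} with $t=s$ and $\mu=1$ shows that $\Gamma\subseteq\Zcal_{s+1}$. By induction, $\Gamma$ lies in every $\Zcal_s$. The other components of $\Zcal_{T+1}$ project into a proper closed subset of $\Pcal$. Thus any pair $(A',X')$ that matches a generic pair $(A,X)$ up to time $T+1$ matches it at all times.

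For a generic pair, $A$ has distinct eigenvalues $\lambda_1,\ldots,\lambda_n$, with spectral projectors $\Pi_j$, and no entry of any $\Pi_jX$ is zero. Agreement at all times means that
\[
P_\Omega\bigl((zI-A')^{-1}X'\bigr)=\sum_{j=1}^n\frac{P_\Omega(\Pi_jX)}{z-\lambda_j}.
\]
The right side has $n$ poles, so $A'$ has the same $n$ simple eigenvalues. Let $\Pi_j'$ be its spectral projectors, and write $\Pi_jX=cb^\top$ and $\Pi_j'X'=c'b'^\top$. Comparing residues gives $(c_k'/c_k)(b_i'/b_i)=1$ on every edge $(k,i)$. Since $G$ is connected, $\Pi'_jX'=\Pi_jX$. Summing over $j$ yields $X'=X$. The columns of $\Pi_jX$ are eigenvectors of both $A$ and $A'$ for the eigenvalue $\lambda_j$, so $A'=A$.
\end{proof}

The two corollaries use an elementary bound for complete bipartite graphs.

\begin{lemma}\label{lem:weighted}
In $K_{n,b}$, give weight $m_a$ to every edge at the $a$th vertex of the second class. Put $M=\sum_am_a$, and assume that $m_a\geq M/(n+b-1)>0$ for all $a$. Then every partition of the vertices into $s$ parts is crossed by edges of total weight at least $(s-1)\eta$, where $\eta=nM/(n+b-1)$. In particular, $\str(K_{n,b})=nb/(n+b-1)$.
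\end{lemma}

\begin{proof}
Consider a part with $n'\geq1$ vertices in the first class and $b'\geq1$ in the second. Let $M'$ be the sum of its numbers $m_a$. Applying the hypothesis to the other $b-b'$ vertices gives $M'\leq M(n+b'-1)/(n+b-1)$. Since $n'(n+b'-1)\leq n(n'+b'-1)$, the weight inside the part satisfies
\[
n'M'\leq\eta\,(n'+b'-1).
\]
A part contained in one class has no edges, so it satisfies the same bound. The total weight inside the parts is thus at most $\eta(n+b-s)$, while the whole graph has weight $\eta(n+b-1)$. The partition into single vertices gives equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
The lower bound follows from \eqref{eq:count} and connectivity. For the upper bound, let $B_0$ consist of the first $r$ columns of $X_0$, and put
\[
q=\ceil{\frac{n(n+r)}{(n+r-1)(T-1)}}.
\]
We first choose a pattern $G_0\subseteq K_{n,r}$ for these $r$ trajectories.

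Suppose that $q(n+r-1)\leq nr$. By Lemma~\ref{lem:weighted} and the Nash-Williams--Tutte theorem, $K_{n,r}$ has $q$ edge-disjoint spanning trees. Let $G_0$ be their union. Then \eqref{eq:sigma} gives $\sigma(G_0)\geq n/(T-1)$. By Theorems~\ref{thm:main} and~\ref{thm:global} with $m=r$, the data on $G_0$ up to time $T$ determine a generic $(A,B_0)$ among all pairs of the same size.

If $q(n+r-1)>nr$, take $G_0=K_{n,r}$. The same conclusion holds, because $[B_0,AB_0,\ldots,A^{T-1}B_0]$ generically has rank $n$ when $rT\geq n$ \cite[Lemma~C.1]{Gong}. In both cases, $G_0$ has fewer than $n(n+r)/(T-1)+n+r-1$ edges.

Give each of the other $m-r$ trajectories $\ceil{r/(T+1)}$ sensors. In any solution of rank $r$, the initial state of such a trajectory $i$ is $B_0w_i$ for some $w_i\in\R^r$. Since $(T+1)|\Omega_i|\geq r$, the matrix obtained by stacking $S_iA^tB_0$ for $0\leq t\leq T$ generically has rank $r$ \cite[Lemma~C.2]{Gong}. Hence the data determine $w_i$. The total number of sensors is less than
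\[
\frac{n(n+r)+r(m-r)}{T-1}+(n+r-1)+(m-r)=\frac d{T-1}+n+m-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
We use the following form of Karger's cut sampling theorem \cite[Theorem~2.1]{Karger}. Suppose that a random graph on $\nu\to\infty$ vertices has independent edges, and that its minimum expected cut size divided by $\log\nu$ tends to infinity. Then, with probability tending to one, all cuts are simultaneously within a factor $1+o(1)$ of their expected sizes. The number of edges crossing a partition is half the sum of the cuts around its parts, so the same holds for all partitions.

Form $G'$ from $r$ fixed classes with sizes $m_a\in\{\lfloor m/r\rfloor,\lceil m/r\rceil\}$. Then $m_a\geq m/(2r-1)\geq m/(n+r-1)$. The edges of $G'$ are independent. Since $pm/r\to0$, an edge at class $a$ has probability $1-(1-p)^{m_a}=(1-o(1))pm_a$. By Lemma~\ref{lem:weighted}, every cut of $G$ or $G'$ has expected size at least $(\frac12-o(1))\,p\min\{n,m\}$, so Karger's theorem applies to both graphs. Together with Lemma~\ref{lem:weighted} and \eqref{eq:sigma}, it shows that with probability tending to one $G$ is connected, $|\Omega|=(1+o(1))pnm$, and
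\[
\sigma(G)\geq(1-o(1))\frac{pnm}{n+m},\qquad\sigma(G')\geq(1-o(1))\frac{pnm}{n+r}.
\]
Now \eqref{eq:d}, \eqref{eq:count}, \eqref{eq:merge} and Theorem~\ref{thm:global} give
\[
\frac d{|\Omega|}-1\leq\Tl\leq\Tg\leq(1+o(1))\frac d{|\Omega|}+4 .
\]
The additive constants are negligible because $d/(pnm)\geq r/(pm)\to\infty$.
\end{proof}

\end{document}
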